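# Joint Inference in Deep-Predictive-Coding Networks Converges for Every Inertial Sequence in Almost Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deep-predictive-coding networks (DPCNs) describe a stimulus by sparse states and sparse causes. Both are inferred by inertial proximal gradients. The guarantee of Sledge and Príncipe treats one of these variables while the other is frozen. It uses a polynomial inertial sequence and gives a polynomial rate. Here, we analyze the non-convex process in which both variables move at every iteration. We prove that, for almost every choice of the state-sparsity offsets, it converges for every input and all inertial sequences in $[0,1]$. No restarts, descent tests, or conditions on the Łojasiewicz exponent are needed. The limit globally solves the state problem and the cause problem. For almost every input, the rate is linear. We also treat the exceptional networks. With polynomial inertia of degree $r>1$, their causes converge for every input. Their states converge at the rate $O(m^{1-r})$ for almost every input. Two examples show that this exponent is exact and that the exceptional networks cannot be included in the first result.

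**Index Terms**—Predictive coding, sparse inference, inertial proximal gradients, linear convergence

## 1. Introduction

A predictive coder explains a stimulus by searching for latent variables that regenerate it [1]. Deep-predictive-coding networks (DPCNs) use two kinds of such variables at each stage [2]. States reconstruct the input to the stage. Causes set the sparsity weights of the states and become the input to the next stage (see Section 2).

Each kind of variable solves a convex problem when the other is held fixed. Sledge and Príncipe [3] proposed accelerated DPCNs (ADPCNs), which solve these problems by proximal gradients with a polynomial inertial sequence. Their main result, Proposition 4 of [3], asserts that the iterates for either problem converge to a global solution at a polynomially decaying rate.

Much is known about one convex problem at a time. For the same inertial sequence, Liu, Wang, and Liu [4] obtained the iterate rate $O(m^{1-r})$ under a local error bound. Aujol et al. [5] obtained polynomial rates for Nesterov-type inertia under growth conditions. Linear rates are available under strong convexity [6], [7], under uniqueness and complementarity conditions [8], [9], or when the inertia stays bounded away from one [10].

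The states and causes are coupled, though. Their joint cost is generally non-convex. Chalasani and Príncipe [2] alternate single accelerated steps on the two variables and retain the inertia between steps. They note that this forfeits the convex guarantees. The later analysis of Xue et al. [11] uses another algorithm and again treats the two problems separately. Convergence theorems for inertial block methods keep the inertia away from one or add a restart test [12]–[15]. Pock and Sabach [13] observed that Nesterov's parameters perform especially well, although these lie outside their theory. The polynomial sequence also tends to one, so it meets the same obstacle.

Here, we prove convergence of the alternating process (see Section 3). It may be run on one stage or on an entire hierarchy at once. Our main result strengthens Proposition 4 of [3] in three ways for almost every network. Neither variable is frozen. The inertial sequences may be arbitrary in $[0,1]$, and may even equal one throughout. The rate is linear for almost every input, and convergence persists for all remaining inputs. For the other networks, we extend the rates of [4] to the coupled problem for almost every input and show that the state rate is exact (see Section 4).

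The difficulty is that the dictionary is over-complete. When the inertia is near one, the states can drift along its null space with almost no loss of energy. We show that, in almost every network, such a drift is detected within a bounded number of iterations. The proof combines Sard's theorem with a pigeonhole argument over sparsity patterns (see Appendix A). In exceptional networks, the drift does slow or prevent convergence (see Appendix B).

## 2. Predictive Coding

A DPCN stage receives three signals. The first is a bottom-up stimulus $y$. The second is a state prediction $\hat\gamma$, obtained by applying the transition matrix to the preceding states. The third is a top-down cause prediction $\kappa'$. All three stay fixed while the current stimulus is processed.

The states $\gamma$ minimize a least-absolute-shrinkage-and-selection-operator (LASSO) cost $\mathcal L_1$. It penalizes the reconstruction error, the deviation from $\hat\gamma$, and a weighted $L_1$ norm. The causes $\kappa$ minimize a second cost, $\mathcal L_2$. It contains the same weighted norm, whose weights depend on $\kappa$. It also penalizes the deviation from $\kappa'$ and the $L_1$ norm of $\kappa$.

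In [3], both costs are minimized using the inertial sequence

$$
\beta_m=\frac{k_m-1}{k_{m+1}},\qquad k_m=1+\frac{m^r-1}{d},\qquad r>1,\ d>0,\ m\ge 1. \tag{2.1}
$$

This sequence satisfies

$$
0\le \beta_m\le \Big(\frac{m}{m+1}\Big)^{r}, \tag{2.2}
$$

since $\beta_m\le (m^r-1)/((m+1)^r-1)$. The bound continues to hold if the counter in (2.1) is reset at arbitrary times. The Nesterov-type sequence $(m-1)/(m+2)$ satisfies it with $r=3$.

## 3. Joint Deep Predictive Coding

We first place the two costs inside a single one (see Section 3.1). We then specify the alternating updates (see Section 3.2).

### 3.1 Joint Cost Function

The state-transition penalty may be used exactly or after Nesterov smoothing. For $\mu\ge0$, let

$$
\psi_\mu(t)=\max_{|\xi|\le1}\big(\xi t-\mu\xi^2/2\big).
$$

Thus $\psi_0(t)=|t|$. For $\mu>0$, the function equals $t^2/(2\mu)$ on $[-\mu,\mu]$ and $|t|-\mu/2$ elsewhere.

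**Definition 1: Joint LASSO Cost.** Let $\gamma\in\mathbb R^n$ be the states and $\kappa\in\mathbb R^{n'}$ the causes. Let $y\in\mathbb R^p$, $B\in\mathbb R^{p\times n'}$, and $G\in\mathbb R^{n\times n'}$. Let the dictionary $D(\kappa)\in\mathbb R^{p\times n}$ be constant or, more generally, affine in $\kappa$. Define the residual and the sparsity weights by

$$
\epsilon(\gamma,\kappa)=y+B\kappa-D(\kappa)\gamma,\qquad \lambda_j(\kappa)=a_j+b_j\exp(-[G\kappa]_j).
$$

The joint cost is

$$
\mathcal L(\gamma,\kappa)=\frac12\|\epsilon(\gamma,\kappa)\|^2+\sum_{j=1}^n\Big(\alpha_j\psi_\mu(\gamma_j-\hat\gamma_j)+\lambda_j(\kappa)|\gamma_j|\Big)+\sum_{l=1}^{n'}\Big(\frac{\eta_l}{2}(\kappa_l-\kappa_l')^2+\lambda_l'|\kappa_l|\Big),
$$

where $a_j,\eta_l>0$ and $b_j,\alpha_j,\lambda_l'\ge0$. The triple $(y,\hat\gamma,\kappa')$ is the *input*. The remaining parameters form the *network*. We call the $a_j$ the sparsity offsets.

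For one stage, $B=0$ and $D$ is constant. The functions $\mathcal L(\cdot,\kappa)$ and $\mathcal L(\gamma,\cdot)$ are then $\mathcal L_1$ and $\mathcal L_2$, up to additive constants, a rescaling of the weights, and the optional smoothing. The matrices are arbitrary, so convolution is included. Any fixed linear unpooling map can be absorbed into $G$. This covers the sum pooling of [2]. It covers the max pooling of [3] when the pooling locations are held fixed during inference.

For a hierarchy, we stack the variables of all stages. The matrix $B$ then copies the causes of each stage into the residual of the next. One can also append the filter coefficients to $\kappa$, with $\eta_l$ acting as a weight decay. This is why we let $D$ depend on $\kappa$. Our results hence apply to simultaneous inference and dictionary learning too.

A network is *decoupled* if $B=0$, $b=0$, and $D$ is constant. Its state problem is the frozen-cause problem of [3], with weight vector $a$.

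**Definition 2: Equilibrium.** A pair $(\gamma^*,\kappa^*)$ is an equilibrium if $\gamma^*$ globally minimizes $\mathcal L(\cdot,\kappa^*)$ and $\kappa^*$ globally minimizes $\mathcal L(\gamma^*,\cdot)$.

### 3.2 Joint Inference

Each partial cost is split into a smooth part and a proximal part. For the states, take $F_1=\frac12\|\epsilon\|^2$ and $P_1=\sum_j\lambda_j(\kappa)|\gamma_j|$. Add the transition penalty to $F_1$ if $\mu>0$ and to $P_1$ if $\mu=0$. For the causes, take

$$
F_2=\frac12\|\epsilon\|^2+\sum_j\lambda_j(\kappa)|\gamma_j|+\sum_l\frac{\eta_l}2(\kappa_l-\kappa'_l)^2,\qquad P_2=\sum_l\lambda'_l|\kappa_l|.
$$

Both proximal maps act coordinate-wise.

**Definition 3: Alternating State and Cause Inference.** Let $z^m=(\gamma^m,\kappa^m)$, with $z^{-1}=z^0$ arbitrary. Let $\beta_m,\beta_m'\in[0,1]$. For $m\ge0$, set

$$
\begin{aligned}
\pi^m&=\gamma^m+\beta_m(\gamma^m-\gamma^{m-1}), &\quad \gamma^{m+1}&=\operatorname{prox}_{\tau P_1(\cdot,\kappa^m)}\big(\pi^m-\tau\nabla_\gamma F_1(\pi^m,\kappa^m)\big),\\
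\pi'^m&=\kappa^m+\beta'_m(\kappa^m-\kappa^{m-1}), &\quad \kappa^{m+1}&=\operatorname{prox}_{\tau' P_2}\big(\pi'^m-\tau'\nabla_\kappa F_2(\gamma^{m+1},\pi'^m)\big).
\end{aligned}
$$

The gradient of $F_2$ is only locally Lipschitz, so the step sizes depend on the initial cost $E=\mathcal L(z^0)$. Put

$$
\eta=\min_l\eta_l,\qquad R=\sqrt{2E/\eta},\qquad \Gamma=\Big\{\gamma:\sum_ja_j|\gamma_j|\le E\Big\}.
$$

Let $\mathcal B_R$ be the closed ball of radius $R$ about $\kappa'$. Let $\Lambda$ be the largest value of $|[G\kappa]_j|$ over all $j$ and all $\kappa\in\mathcal B_{3R}$. With $G_j$ the $j$th row of $G$, define

$$
\ell=\max_{\kappa\in\mathcal B_R}\|D(\kappa)\|^2+\max_j\frac{\alpha_j}{\mu},\qquad
\ell'=\max_{\gamma\in\Gamma}\Big(\|\nabla_\kappa\epsilon\|^2+e^{\Lambda}\sum_jb_j|\gamma_j|\,\|G_j\|^2\Big)+\max_l\eta_l .
$$

The second term of $\ell$ is omitted when $\mu=0$. Throughout, the step sizes are positive constants with $\tau\ell<1$ and $\tau'\ell'<1$. We do not assume that the iterates are bounded. This will be proved.

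## 4. Convergence Results

Two properties determine the behavior of inference. One concerns the network alone, and the other also involves the input. Both hold almost everywhere (see Section 4.1). We give a convergence result for each combination of them (see Section 4.2).

### 4.1 Convergence Preliminaries

**Definition 4: Regular Network.** Let $S\subseteq\{1,\dots,n\}$ be non-empty, let $T\subseteq\{1,\dots,n'\}$, and let $s,s'\in\{-1,1\}^S$. Identify $\mathbb R^T$ with the causes that vanish outside $T$. Treating $\epsilon$ as an independent variable, define $\Phi:\mathbb R^p\times\mathbb R^T\to\mathbb R^S$ by

$$
\Phi_j(\epsilon,\kappa)=s_j\big([D(\kappa)^\top\epsilon]_j-\alpha_js_j'\big)-b_j\exp(-[G\kappa]_j).
$$

The network is regular if, for all $S,T,s,s'$, the Jacobian of $\Phi$ has rank $|S|$ wherever $\Phi=(a_j)_{j\in S}$.

For a plain LASSO, this says that the filters meeting their thresholds at a common residual are linearly independent. That is a familiar condition for uniqueness [16]. For the joint cost, regularity does not require the equilibria to be unique or isolated.

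**Definition 5: Cells and Non-Degenerate Inputs.** Cut the $j$th state axis at $0$ and $\hat\gamma_j\pm\mu$. Cut each cause axis at $0$. Every axis is thereby divided into points and open intervals. A *cell* $Q$ is a product of one such piece from each axis. Its *free* coordinates are those whose piece is an interval. On the closure of $Q$, the cost agrees with a real-analytic function $\mathcal L_Q$ defined on the affine hull of $Q$.

The input is *non-degenerate* if, at every critical point of every $\mathcal L_Q$, each null vector of the Hessian has a zero cause component.

This definition allows singular Hessians and non-unique states. It imposes no strict complementarity.

**Proposition 1.**

(i) Fix all network parameters except $a$. The network is regular for Lebesgue-almost every $a\in(0,\infty)^n$.

(ii) Fix any network, any $y$, and any $\hat\gamma$. The input is non-degenerate for almost every $\kappa'$. Likewise, if everything except $\lambda'$ is fixed, then it is non-degenerate for almost every $\lambda'$.

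(iii) Every input to a decoupled network is non-degenerate.

The use of Sard's theorem to obtain generic second-order conditions is classical [17], [18]. The order of the quantifiers in (i) matters here. A single null set of offsets is removed, and the remaining networks are regular for all inputs at once.

### 4.2 Convergence Results and Discussions

The following is our main result.

**Proposition 2.** Let the network be regular. Take any input, any initial point, and any sequences $\beta_m,\beta'_m\in[0,1]$.

(i) The path has finite length, $\sum_m\|z^{m+1}-z^m\|<\infty$. It converges to an equilibrium $z^*$, and $\|z^m-z^*\|=O(m^{-\omega})$ for some $\omega>0$.

(ii) If the input is non-degenerate, then $\|z^m-z^*\|=O(q^m)$ for some $q\in(0,1)$.

The numbers $\omega$ and $q$ can be chosen independently of the inertial sequences.

Since the sequences are arbitrary, they may depend on earlier iterates. Rules that reset the inertia are thus allowed, but none is needed. In [3], the offsets of a stage share one value. An arbitrarily small random perturbation of the offsets, drawn once from a density, makes the network regular almost surely. The filters are unaffected and can remain convolutional.

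The next two results need no perturbation. They hold for every network.

**Proposition 3.** Take any network. Suppose that (2.2) holds for all large $m$, with some $r>1/2$. Let $\beta_m'\in[0,1]$ be arbitrary.

(i) For every input, the causes have finite path length. They satisfy $\|\kappa^m-\kappa^*\|=O(m^{-\omega})$ for some $\kappa^*$ and some $\omega>0$. The residuals $\epsilon(z^m)$ converge. Every cluster point of $z^m$ is an equilibrium.

(ii) For a non-degenerate input, with $\mathcal L^*=\lim_m\mathcal L(z^m)$,

$$
\|\kappa^m-\kappa^*\|=o(m^{-r}),\qquad |\mathcal L(z^m)-\mathcal L^*|=o(m^{-2r}).
$$

If also $r>1$, then the states converge and $\|\gamma^m-\gamma^*\|=O(m^{1-r})$.

The causes are the features that a DPCN supplies to a classifier. Part (i) shows that they always stabilize under (2.1). By Proposition 1(iii), part (ii) contains the rates of [4] for the frozen-cause state problem. Its proof adapts the weighted energy of [4] to a cost that can lie below its limiting value.

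**Proposition 4.** Take any network, a non-degenerate input, and any $\beta_m,\beta_m'\in[0,1]$. The causes converge to some $\kappa^*$. If $\mathcal L(\cdot,\kappa^*)$ has a unique minimizer, then $z^m$ converges linearly to an equilibrium.

If the states are frozen instead, the cause problem is strongly convex. Its iterates then converge linearly for all inertial sequences in $[0,1]$, as one expects from [6], [7] (see Appendix A). Both problems in Proposition 4 of [3] are hence accounted for.

Regularity cannot be removed from either part of Proposition 2.

**Proposition 5.** There are decoupled networks with two states for which the following occur.

(i) For any given $r>1$ and $d>0$, and a suitable input and initial point, the states generated with (2.1) converge to some $\gamma^*$. The quantity $m^{r-1}\|\gamma^m-\gamma^*\|$ has a positive, finite limit.

(ii) With $\beta_m=1$, and a suitable input and initial point, the states do not converge.

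The proof of Proposition 4 in [3] displays a bound of order $m^{-r}$ for the distance to the limit. Part (i) shows that this bound does not hold in general. The correct worst-case order is $m^{1-r}$.

Table 1 collects the guarantees. To our knowledge, they are the first convergence results for the alternating process of [2] with inertia tending to one.

| | Every input | Almost every input |
|---|---|---|
| Every network, sequence (2.1) | Causes converge | States $O(m^{1-r})$, causes $o(m^{-r})$ |
| Almost every network, all sequences in $[0,1]$ | States and causes converge | States and causes $O(q^m)$ |

*Table 1. Guarantees for joint inference.*

## 5. Conclusions

We have extended the convergence theory of ADPCN inference from two separate convex problems to their non-convex combination. In almost every network, the states and causes converge for every input and every choice of inertia in $[0,1]$. The rate is linear for almost every input. The choice of inertial sequence can decide convergence only in the exceptional networks.

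One case remains open. If the network is irregular and the input is degenerate, then we prove under (2.1) that the causes and residuals converge. We do not prove that the states do. Our rates are also asymptotic, and they do not rank inertial sequences over a fixed iteration budget. We assume constant step sizes and fixed pooling locations. Lastly, every equilibrium is a fixed point of the updates, so the limit is not claimed to minimize the joint cost globally.

## Appendix A

We begin with an energy inequality. It controls the cause increments and the changes in the state increments, but not the state increments themselves. We then study the directions in which the states can drift, which yields the missing control. A gradient inequality converts these estimates into rates.

Three classical results are used.

- **Sard [19].** The critical values of a $C^\infty$ map from a second-countable, finite-dimensional manifold into a Euclidean space form a null set.
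- **Łojasiewicz [20].** The zero set of a real-analytic map is a countable union of analytic submanifolds. If $f$ is real-analytic near $\bar x$, then $|f(x)-f(\bar x)|^\theta\le C\|\nabla f(x)\|$ near $\bar x$, for some $\theta\in[1/2,1)$ and $C>0$.
- **Robinson [21].** Let the graph of a set-valued map $A$ between Euclidean spaces be a finite union of convex polyhedra, with $A^{-1}(0)\neq\emptyset$. There are $C,\rho>0$ such that $\operatorname{dist}(x,A^{-1}(0))\le C\|\xi\|$ whenever $\xi\in A(x)$ and $\|\xi\|\le\rho$.

We write

$$
u_m=\gamma^m-\gamma^{m-1},\quad w_m=\kappa^m-\kappa^{m-1},\quad e_m=\gamma^{m+1}-\pi^m,\quad e_m'=\kappa^{m+1}-\pi'^m,
$$

$$
K_m=\frac{\|u_m\|^2}{2\tau}+\frac{\|w_m\|^2}{2\tau'},\qquad H_m=\mathcal L(z^m)+K_m,\qquad \mathcal K=\Gamma\times\mathcal B_R .
$$

Using the convex subdifferentials of the partial costs, let

$$
g(z)=\operatorname{dist}\big(0,\partial_\gamma\mathcal L(z)\times\partial_\kappa\mathcal L(z)\big),\qquad g_m=g(z^m).
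$$

The equilibria are the zeros of $g$. The positive constants $c$ and $C$ may change between lines. Except in the proofs of Propositions 3 and 4, they depend only on the network, input, initial point, and step sizes. How large $m$ must be may depend on the inertial sequences.

The first proposition rests on the standard proximal-gradient inequality [22].

**Proposition A.1.** For any $\beta_m,\beta_m'\in[0,1]$, the iterates remain in $\mathcal K$ and satisfy

$$
H_m-H_{m+1}\ge\frac{1-\beta_m^2}{2\tau}\|u_m\|^2+\frac\eta2\|w_m\|^2+c\big(\|e_m\|^2+\|e_m'\|^2\big), \tag{A.1}
$$

$$
g_{m+1}\le C\big(\|e_m\|+\|e'_m\|+\|w_m\|\big). \tag{A.2}
$$

With $\delta_m=(H_m-H_{m+1})^{1/2}$, we have

$$
g_{m+1}+\|w_{m+1}\|+\|u_{m+1}-u_m\|\le C\delta_m. \tag{A.3}
$$

Moreover, $K_m\to0$ and $g_m\to0$. The values $\mathcal L(z^m)$ converge to $\mathcal L^*=\lim_m H_m$, and every cluster point is an equilibrium.

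**Proof:** Let $F$ be $\sigma$-strongly convex, $\sigma\ge0$, with an $L$-Lipschitz gradient. Let $P$ be convex, and let $x^+=\operatorname{prox}_{tP}(\pi-t\nabla F(\pi))$. The function

$$
\langle\nabla F(\pi),\cdot-\pi\rangle+P(\cdot)+\|\cdot-\pi\|^2/(2t)
$$

is $1/t$-strongly convex and is minimized at $x^+$. Compare its values at $x^+$ and any $x$. The quadratic upper bound for $F(x^+)$ and lower bound for $F(x)$, both about $\pi$, then give

$$
(F+P)(x^+)+\frac{\|x^+-x\|^2}{2t}+\frac{1-tL}{2t}\|x^+-\pi\|^2\le(F+P)(x)+\frac{1-t\sigma}{2t}\|x-\pi\|^2. \tag{A.4}
$$

Temporarily replace the exponential, on $(\Lambda,\infty)$, by its second-order Taylor polynomial at $\Lambda$. The new function is positive and convex, with second derivative at most $e^\Lambda$. All terms of both the original and modified costs are non-negative. Their sublevel sets at height $E$ therefore lie in $\mathcal K$. In particular, $\kappa^0\in\mathcal B_R$, so the initial cost is unchanged.

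Run the updates on the modified cost. We have $H_0=E$. Suppose that $H_m\le E$. Then $\kappa^m\in\mathcal B_R$, and (A.4) applies to the state step with $L=\ell$, $\sigma=0$, and $x=\gamma^m$:

$$
\mathcal L(\gamma^{m+1},\kappa^m)+\frac{\|u_{m+1}\|^2}{2\tau}+\frac{1-\tau\ell}{2\tau}\|e_m\|^2\le\mathcal L(z^m)+\frac{\beta_m^2}{2\tau}\|u_m\|^2 .
$$

The right side is at most $E$, so $\gamma^{m+1}\in\Gamma$. Hence (A.4) applies to the cause step with $L=\ell'$, $\sigma=\eta$, and $x=\kappa^m$. Since $\tau'\eta<1$ and $\beta'_m\le1$,

$$
\mathcal L(z^{m+1})+\frac{\|w_{m+1}\|^2}{2\tau'}+\frac{1-\tau'\ell'}{2\tau'}\|e'_m\|^2\le\mathcal L(\gamma^{m+1},\kappa^m)+\frac{1-\tau'\eta}{2\tau'}\|w_m\|^2 .
$$

Adding these inequalities gives (A.1), and so $H_{m+1}\le E$. By induction, $z^m\in\mathcal K$ and $\pi'^m\in\mathcal B_{3R}$ for all $m$. The modification is never encountered, so the original iterates are the same.

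The optimality condition for the state step is

$$
0=e_m/\tau+\nabla_\gamma F_1(\pi^m,\kappa^m)+\zeta+\big(\lambda_j(\kappa^m)\xi_j\big)_j .
$$

Here, $\xi_j\in[-1,1]$ is a subgradient of $|\cdot|$ at $\gamma_j^{m+1}$. The vector $\zeta$ is a subgradient of the transition penalty at $\gamma^{m+1}$ if $\mu=0$, and is zero otherwise. The vector

$$
\nabla_\gamma F_1(z^{m+1})+\zeta+\big(\lambda_j(\kappa^{m+1})\xi_j\big)_j
$$

belongs to $\partial_\gamma\mathcal L(z^{m+1})$. Its norm is at most $C(\|e_m\|+\|w_{m+1}\|)$, because $\nabla_\gamma F_1$ and the $\lambda_j$ are Lipschitz on bounded sets. For the causes,

$$
\nabla_\kappa F_2(z^{m+1})-\nabla_\kappa F_2(\gamma^{m+1},\pi'^m)-e_m'/\tau'
$$

belongs to $\partial_\kappa\mathcal L(z^{m+1})$ and has norm at most $C\|e_m'\|$. As $w_{m+1}=e_m'+\beta_m'w_m$, we obtain (A.2). The identity $u_{m+1}-u_m=e_m-(1-\beta_m)u_m$ and the bound $(1-\beta_m)^2\le1-\beta_m^2$ now give (A.3).

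The sequence $H_m$ is non-negative and non-increasing, so $\delta_m\to0$. Thus $g_m\to0$ and $w_m\to0$. For each fixed integer $i\ge1$, (A.3) gives $\gamma^{m+i}-\gamma^m=iu_m+o(1)$. Therefore $\limsup\|u_m\|\le\operatorname{diam}(\Gamma)/i$, and so $u_m\to0$. It follows that $K_m\to0$ and $\mathcal L(z^m)\to\mathcal L^*$.

Finally, convexity gives $\mathcal L(\gamma,\kappa^m)\ge\mathcal L(z^m)-g_m\|\gamma-\gamma^m\|$ for every $\gamma$. It likewise gives $\mathcal L(\gamma^m,\kappa)\ge\mathcal L(z^m)-g_m\|\kappa-\kappa^m\|$ for every $\kappa$. Passing to a subsequential limit proves the last claim. ∎

We now examine one cell $Q$. Let $S_Q$ and $T_Q$ index its free states and free causes. At a point of $Q$, the free components of any partial subgradient are ordinary partial derivatives. Thus,

$$
\|\nabla\mathcal L_Q(z)\|\le g(z),\qquad z\in Q. \tag{A.5}
$$

Call a state vector $v$, supported in $S_Q$, *flat at* $z$ if $\nabla^2\mathcal L_Q(z)(v,0)=0$.

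**Proposition A.2.** Let $z=(\gamma,\kappa)$ be a critical point of $\mathcal L_Q$, and let $v$ be flat at $z$. Then $(\gamma+tv,\kappa)$ is a critical point of $\mathcal L_Q$ for every real $t$. If the network is regular, then $v=0$.

**Proof:** Let $s_j$ and $s_l''$ be the signs of $\gamma_j$ and $\kappa_l$ on $Q$. Let $\varphi_j$ be the polynomial that agrees with $\alpha_j\psi_\mu(\cdot-\hat\gamma_j)$ on the $j$th interval of $Q$. Let $B_l$ be the $l$th column of $B$, and put $D_l=\partial D/\partial\kappa_l$. For $j\in S_Q$ and $l\in T_Q$,

$$
\begin{aligned}
\partial_{\gamma_j}\mathcal L_Q&=-[D(\kappa)^\top\epsilon]_j+\varphi_j'(\gamma_j)+s_j\lambda_j(\kappa),\\
\partial_{\kappa_l}\mathcal L_Q&=\langle\epsilon,B_l-D_l\gamma\rangle+\sum_{i=1}^n s_i\gamma_i\,\partial_l\lambda_i(\kappa)+\eta_l(\kappa_l-\kappa_l')+s_l''\lambda_l' .
\end{aligned} \tag{A.6}
$$

Pairing the flatness equation with $(v,0)$ gives

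$$
\|D(\kappa)v\|^2+\sum_{j\in S_Q}\varphi_j''v_j^2=0.
$$

All terms are non-negative. Hence $D(\kappa)v=0$, and $\varphi_j$ is affine whenever $v_j\ne0$. The residual is therefore constant along the line $(\gamma+tv,\kappa)$. By (A.6), the gradient is affine in $t$ along this line. Its value and its derivative vanish at $t=0$, which proves the first claim.

The vanishing derivative of the cause component reads

$$
\langle\epsilon,D_lv\rangle-\sum_js_jv_j\,\partial_l\lambda_j(\kappa)=0,\qquad l\in T_Q. \tag{A.7}
$$

Suppose that $v\neq0$. Let $S$ be its support, and let $T=T_Q$. For $j\in S$, write $\varphi_j'=\alpha_js_j'$ with $s_j'\in\{-1,1\}$. The first line of (A.6) gives $\Phi(\epsilon,\kappa)=(a_j)_{j\in S}$.

Consider the function $\sum_{j\in S}s_jv_j\Phi_j$ at this point. Its $\epsilon$-gradient is $D(\kappa)v=0$. Its $\kappa_l$-derivative is the left side of (A.7). The rows of the Jacobian of $\Phi$ are thus dependent, so the network is not regular. ∎

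We can now verify that the two hypotheses are generic.

**Proof of Proposition 1:** For (i), there are finitely many maps $\Phi$, and none depends on $a$. The critical values of each form a null subset of $\mathbb R^S$. The vectors $a$ whose restriction to $S$ lies in that subset form a null subset of $\mathbb R^n$.

For (ii), note that the cells do not depend on $\kappa'$ or $\lambda'$. Fix a cell with $T_Q\neq\emptyset$, as the other cells impose no condition. Up to an additive constant,

$$
\mathcal L_Q=\mathcal M_Q-\sum_{l\in T_Q}\xi_l\kappa_l,\qquad \xi_l=\eta_l\kappa_l'-s_l''\lambda_l',
$$

where $\mathcal M_Q$ is analytic and independent of $\kappa'$ and $\lambda'$. Write the set $\{\nabla_\gamma\mathcal M_Q=0\}$ as a countable union of analytic manifolds $Z_i$. By Sard's theorem, almost every $\xi$ is a regular value of all the restrictions $\nabla_\kappa\mathcal M_Q|_{Z_i}$.

Fix such a $\xi$, and let $z$ be a critical point of $\mathcal L_Q$. Then $z\in Z_i$ for some $i$, and $\nabla_\kappa\mathcal M_Q(z)=\xi$. The state gradient vanishes identically on $Z_i$. Hence, for every $\zeta\in\mathbb R^{T_Q}$, some tangent vector $t$ to $Z_i$ satisfies $\nabla^2\mathcal L_Q(z)t=(0,\zeta)$. The Hessian is symmetric, so its null vectors are orthogonal to all such $(0,\zeta)$. Their cause components vanish.

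The maps $\kappa'\mapsto\xi$ and $\lambda'\mapsto\xi$ are affine with surjective linear parts. Preimages of null sets under them are null. A union over the finitely many cells proves (ii).

For (iii), the Hessian is block diagonal, and its cause block is positive definite. ∎

The next estimate is the central step. It recovers the kinetic energy $K_m$ from the energy lost over a window of fixed length. The sparsity pattern is allowed to keep changing.

**Proposition A.3.** Let the network be regular, and let $N$ be the number of cells. For all large $m$,

$$
K_{m+1}\le C\,(H_m-H_{m+N+1}). \tag{A.8}
$$

**Proof:** We first claim that there are $C,\rho>0$ with the following property. If $z,\tilde z\in\mathcal K$ lie in the same cell, with $g(z)\le\rho$ and $\|\tilde z-z\|\le\rho$, then

$$
\|\tilde\gamma-\gamma\|\le C\big(g(z)+g(\tilde z)+\|\tilde\kappa-\kappa\|\big). \tag{A.9}
$$

It suffices to treat one cell $Q$ with $S_Q\ne\emptyset$. Let $\sigma(z)$ be the minimum of $\|\nabla^2\mathcal L_Q(z)(v,0)\|$ over unit vectors $v$ supported in $S_Q$. By Proposition A.2, the continuous function $\sigma+\|\nabla\mathcal L_Q\|$ has no zero. It is thus at least some $2c>0$ on the compact set $\overline Q\cap\mathcal K$.

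If $\rho\le c$, then (A.5) gives $\sigma(z)\ge c$. Taylor's formula for $\nabla\mathcal L_Q$, together with (A.5), yields

$$
c\|\tilde\gamma-\gamma\|\le g(z)+g(\tilde z)+C\|\tilde\kappa-\kappa\|+C\|\tilde z-z\|^2 .
$$

The last term is at most $C\rho(\|\tilde\gamma-\gamma\|+\|\tilde\kappa-\kappa\|)$. Decreasing $\rho$ proves (A.9).

Now put $\Delta_m=H_m-H_{m+N+1}=\sum_{t=m}^{m+N}\delta_t^2$. By (A.3), for $m+1\le t\le m+N+1$,

$$
g_t+\|w_t\|+\|u_t-u_{m+1}\|\le C\Delta_m^{1/2}.
$$

Two of the $N+1$ points $z^{m+1},\dots,z^{m+N+1}$ share a cell. Call their indices $i<i'$. For large $m$, Proposition A.1 ensures that (A.9) applies to them. It gives $\|\gamma^{i'}-\gamma^i\|\le C\Delta_m^{1/2}$. On the other hand,

$$
(i'-i)\,u_{m+1}=\gamma^{i'}-\gamma^i-\sum_{t=i+1}^{i'}(u_t-u_{m+1}).
$$

Therefore $\|u_{m+1}\|\le C\Delta_m^{1/2}$. The same bound holds for $w_{m+1}$, and (A.8) follows. ∎

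We also need to bound the cost gap. Applying a gradient inequality cell by cell follows an idea of Bolte et al. [23]. Put

$$
f_m=\mathcal L(z^m)-\mathcal L^*,\qquad h_m=H_m-\mathcal L^*=f_m+K_m.
$$

The sequence $h_m$ decreases to zero, while $f_m$ may have either sign.

**Proposition A.4.** There is a $\theta\in[1/2,1)$, independent of the inertial sequences, such that, for all large $m$,

$$
|f_m|^\theta\le Cg_m. \tag{A.10}
$$

If the input is non-degenerate, then one can take $\theta=1/2$. In that case, the causes converge to some $\kappa^*$ and, for all large $m$,

$$
\|\kappa^m-\kappa^*\|\le Cg_m. \tag{A.11}
$$

**Proof:** Fix $\bar z\in\mathcal K$. Choose a bounded open neighborhood $U$ that meets only cells whose closures contain $\bar z$, and on which $|\mathcal L-\mathcal L(\bar z)|\le1$. Apply the Łojasiewicz inequality to each corresponding $\mathcal L_Q$. After shrinking $U$, (A.5) gives, for some $\theta\in[1/2,1)$,

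$$
|\mathcal L(z)-\mathcal L(\bar z)|^\theta\le Cg(z),\qquad z\in U. \tag{A.12}
$$

For a non-degenerate input, we claim the stronger bound

$$
|\mathcal L(z)-\mathcal L(\bar z)|^{1/2}+\|\kappa-\bar\kappa\|\le Cg(z),\qquad z\in U. \tag{A.13}
$$

We check it on each cell $Q$ that meets $U$. If $\nabla\mathcal L_Q(\bar z)\ne0$, then $g$ is bounded away from zero on $Q$ near $\bar z$, and the claim is immediate.

Otherwise, let $V$ be the null space of $\nabla^2\mathcal L_Q(\bar z)$. Its elements have zero cause components. By Proposition A.2, every point of $\bar z+V$ is critical, so $\mathcal L_Q$ is constant there. For $z\in Q$, write $z=\bar z+v+t$ with $v\in V$ and $t\perp V$. Expanding about $\bar z+v$ gives

$$
\nabla\mathcal L_Q(z)=\nabla^2\mathcal L_Q(\bar z)\,t+O(\|z-\bar z\|\,\|t\|),\qquad |\mathcal L_Q(z)-\mathcal L_Q(\bar z)|\le C\|t\|^2 .
$$

The Hessian is injective on $V^\perp$, so $\|t\|\le C\|\nabla\mathcal L_Q(z)\|$ near $\bar z$. Also, $\|\kappa-\bar\kappa\|\le\|t\|$. Together with (A.5), this proves (A.13).

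Cover $\mathcal K$ by finitely many such neighborhoods, and take the largest exponent and constant. The cover does not depend on the inertial sequences. If one of its members contains a cluster point, then its center satisfies $\mathcal L(\bar z)=\mathcal L^*$. This follows from (A.12), since $g$ vanishes at cluster points. These members together contain $z^m$ for all large $m$. We obtain (A.10), with $\theta=1/2$ in the non-degenerate case.

In that case, (A.13) also places $\kappa^m$ within $Cg_m$ of a fixed finite set. Since $g_m\to0$ and $w_m\to0$, the nearest point of this set is eventually constant. This gives convergence and (A.11). ∎

The passage from such inequalities to rates is in the spirit of Attouch and Bolte [24]. We use one elementary fact. For any sequence $x^m$ and any $\nu>1$,

$$
\sum_{t\ge m}\|x^{t+1}-x^t\|^2=O(m^{-\nu})\quad\Longrightarrow\quad\sum_{t\ge m}\|x^{t+1}-x^t\|=O(m^{-(\nu-1)/2}). \tag{A.14}
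$$

To see this, apply the Cauchy–Schwarz inequality on each block $2^im\le t<2^{i+1}m$ and sum over $i\ge0$.

**Proof of Proposition 2:** Let $\Delta_m=h_m-h_{m+N+1}$. For large $m$, we have $\delta_m^2\le\Delta_m\le1$. Combining (A.3), (A.8), and (A.10) gives

$$
h_m=\delta_m^2+f_{m+1}+K_{m+1}\le C\Delta_m^{1/(2\theta)}.
$$

Equivalently,

$$
h_{m+N+1}\le h_m-c\,h_m^{2\theta}. \tag{A.15}
$$

If some $h_m$ is zero, then (A.8) shows that the iterates are eventually constant. Assume that this does not occur.

For a non-degenerate input, $\theta=1/2$. By (A.15) and monotonicity, $h_m=O(q^{2m})$, where $q<1$ depends only on $c$ and $N$. Since $\|z^{m+1}-z^m\|^2\le Ch_m$ by (A.8), summing the increments proves (ii).

For a general input, we may increase $\theta$ so that $\theta>1/2$. Put $\nu=1/(2\theta-1)$, which exceeds one. Convexity of $t\mapsto t^{1-2\theta}$ and (A.15) give

$$
h_{m+N+1}^{1-2\theta}\ge h_m^{1-2\theta}+(2\theta-1)c .
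$$

Hence $h_m=O(m^{-\nu})$. Summing (A.8) yields $\sum_{t\ge m}K_{t+1}\le C(N+1)h_m$. By (A.14), the path has finite length and converges at the rate in (i), with $\omega=(\nu-1)/2$. The limit is an equilibrium by Proposition A.1. ∎

Without regularity, (A.8) can fail. The damping supplied by (2.2) then takes its place.

**Proof of Proposition 3:** Put $\bar\beta_m=(m/(m+1))^r$. In (A.1), use half of the $w_m$ term and the last term to control $g_{m+1}^2$ through (A.2). For large $m$, we have $\eta/4\ge(1-\bar\beta_m^2)/(2\tau')$. There is hence a $c_0>0$ such that

$$
h_m-h_{m+1}\ge(1-\bar\beta_m^2)K_m+c_0g_{m+1}^2 .
$$

Substituting $K_m=h_m-f_m$ gives

$$
h_{m+1}+c_0g_{m+1}^2\le\bar\beta_m^2h_m+(1-\bar\beta_m^2)|f_m| .
$$

Let $W_m=m^{2r}(h_m+c_0g_m^2)\ge0$. Multiply by $(m+1)^{2r}$ and use (A.10). For all large $m$,

$$
W_{m+1}\le W_m+m^{2r}\Big(\frac Cm\,g_m^{1/\theta}-c_0g_m^2\Big). \tag{A.16}
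$$

For (i), increase $\theta$ until $\nu=1/(2\theta-1)$ lies in $(1,2r)$. This is possible because $r>1/2$. The maximum of $Ct^{1/\theta}/m-c_0t^2$ over $t\ge0$ is $O(m^{-1-\nu})$. Summing (A.16) gives $W_m=O(m^{2r-\nu})$, and so $h_m=O(m^{-\nu})$.

By (A.3), $\sum_{t\ge m}\|w_{t+1}\|^2\le Ch_m$. The claims about the causes follow from (A.14). Every cluster point is now an equilibrium of the form $(\bar\gamma,\kappa^*)$. All minimizers of $\mathcal L(\cdot,\kappa^*)$ have the same residual, because the squared norm is strictly convex and the other terms are convex. The residuals therefore converge.

For (ii), take $\theta=1/2$. Then (A.16) eventually gives

$$
W_{m+1}\le W_m-\tfrac12c_0m^{2r}g_m^2 .
$$

Thus $W_m$ is bounded and $\sum_m m^{2r}g_m^2<\infty$. It follows that $h_m=O(m^{-2r})$ and $g_m=o(m^{-r})$. The cost and cause rates follow from (A.10) and (A.11). Finally, $K_m\le h_m+|f_m|=O(m^{-2r})$, so $\|u_m\|=O(m^{-r})$. For $r>1$, summing these increments gives the state rate. ∎

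Uniqueness of the limiting states is another route to (A.8).

**Proof of Proposition 4:** Proposition A.4 gives convergence of the causes and (A.11). Let $\gamma^*$ be the unique minimizer of $\mathcal L(\cdot,\kappa^*)$. Changing $\kappa^m$ to $\kappa^*$ in a state subgradient, as in the proof of (A.2), shows that

$$
\operatorname{dist}\big(0,\partial_\gamma\mathcal L(\gamma^m,\kappa^*)\big)\le g_m+C\|\kappa^m-\kappa^*\|\le Cg_m
$$

for large $m$. The map $\partial_\gamma\mathcal L(\cdot,\kappa^*)$ is an affine map plus coordinate-wise subdifferentials of convex piecewise-quadratic functions. Its graph is a finite union of convex polyhedra. Robinson's theorem yields $\|\gamma^m-\gamma^*\|\le Cg_m$ for large $m$. By (A.3),

$$
\|u_{m+1}\|\le\|u_{m+2}\|+C\delta_{m+1}\le C(g_{m+1}+g_{m+2}+\delta_{m+1})\le C(\delta_m+\delta_{m+1}).
$$

Since $\|w_{m+1}\|\le C\delta_m$, inequality (A.8) holds. The proof of Proposition 2(ii) used regularity only through (A.8), so it applies unchanged. ∎

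It remains to record the case of frozen states. Omit the state step, and define $g$ using only the cause subdifferential. The proof of Proposition A.1 applies with $u_m=e_m=0$. Strong convexity gives $f_{m+1}\le g_{m+1}^2/(2\eta)$. By (A.3), $h_{m+1}\le C(h_m-h_{m+1})$. Thus $h_m$ decays geometrically, and so does $\frac\eta2\|\kappa^m-\kappa^*\|^2\le h_m$.

## Appendix B

Both examples use a decoupled network with one cause and $\kappa^0=\kappa'=0$. The cause remains zero and can be ignored. In the first example, the states enter a segment of minimizers with non-zero velocity.

**Proof of Proposition 5(i):** Take $D=(1,-1)$, $y=0$, $a=\alpha=(1,1)$, and $\hat\gamma=(A,A)$. The number $A$ is chosen below. Fix any $\mu\ge0$ and any admissible $\tau$. The constant $\ell$ does not depend on $A$. Start from $\gamma^0=(-4\tau,-4\tau)$.

By symmetry, $\gamma^m=(x_m,x_m)$, and the residual is always zero. Let $\pi$ be the common coordinate of $\pi^m$. If $A>\mu$ and $\pi<A-\mu$, then

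$$
x_{m+1}=\begin{cases}\pi+2\tau,&\pi\le-2\tau,\\ 0,&-2\tau\le\pi\le0,\\ \pi,&\pi\ge0.\end{cases}
$$

Since $\beta_1=0$, we get $x_1=-2\tau$ and $x_2=0$. As long as $\pi<A-\mu$, the later increments are

$$
x_m-x_{m-1}=2\tau\prod_{j=2}^{m-1}\beta_j=2\tau\,\frac{k_2}{k_m}\prod_{j=2}^{m-1}\Big(1-\frac1{k_j}\Big).
$$

We have $k_j>1$ for $j\ge2$, and $\sum_j1/k_j<\infty$. The last product therefore has a positive limit. The displayed increments are asymptotic to $\zeta m^{-r}$ for some $\zeta>0$. They are summable and do not depend on $A$.

Choose $A-\mu$ larger than their sum. By induction, the formula then holds for all $m\ge2$. The limit $x^*$ satisfies $x^*-x_m\sim\zeta m^{1-r}/(r-1)$. ∎

In the second example, the states rebound forever between the ends of a segment. A line meeting the positive quadrant is also used in [25], there to compare the limits of accelerated and non-accelerated methods.

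**Proof of Proposition 5(ii):** Take $D=(1,1)$, $y=2$, $a=(1,1)$, $\alpha=0$, $\mu=0$, $\tau=1/4$, and $\beta_m=1$. Start from $\gamma^0=(1+\rho,0)$, where $0<\rho\le1/4$ is small. Put $x=\gamma_1-\gamma_2$ and $\sigma=\gamma_1+\gamma_2-1$. The cost is

$$
\tfrac32+\tfrac12\sigma^2+2\max(-\gamma_1,0)+2\max(-\gamma_2,0).
$$

Its minimizers satisfy $|x|\le1$. Since $H_m\le\frac32+\frac12\rho^2$, we have $|\sigma_m|\le\rho$ and $|x_m-x_{m-1}|\le\rho$ for all $m$.

Let $\chi_j^m=\pi_j^m-(\pi_1^m+\pi_2^m-1)/4$. The update gives $\gamma_j^{m+1}=\chi_j^m$ if $\chi_j^m>0$. Otherwise, it gives $\chi_j^m\le\gamma_j^{m+1}\le0$. Consequently,

$$
x_{m+1}\le2x_m-x_{m-1}\qquad\text{whenever }\gamma_1^{m+1}>0.
$$

If both new coordinates are positive, then equality holds and $\sigma_{m+1}=\sigma_m-\sigma_{m-1}/2$. The characteristic roots of this recurrence are $(1\pm\mathrm i)/2$, of modulus $2^{-1/2}$.

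We show that any index $m$ with $x_m>1$ is followed by one with $x<-1$. Suppose first that $\gamma_1^t>0$ for all $t>m$. Then $(x_t)_{t\ge m}$ is concave and bounded, and hence non-decreasing. Its cluster values exceed one. This contradicts Proposition A.1.

There is thus a first index $k>m$ with $\gamma_1^k\le0$. We have $x_k\le\rho-1$ and $x_{k-1}\le2\rho-1$. Let $i$ be the last index before $k$ with $x_i\ge0$, so that $i\ge m$. For $i<t<k$, both coordinates of $\gamma^t$ are positive. The increments of $x$ on this stretch therefore equal a constant $-v$, with

$$
0<v\le\rho,\qquad (k-1-i)v\ge\tfrac12 .
$$

The recurrence for $\sigma$ gives $|\sigma_{k-1}|+|\sigma_{k-2}|\le C\,2^{-1/(4v)}$, with $C$ an absolute constant. Fix $\rho$ small enough that this is at most $v/10$ for all $0<v\le\rho$.

Put $s=2\sigma_{k-1}-\sigma_{k-2}$, so that $|s|\le v/5$. We have $\chi_1^{k-1}+\chi_2^{k-1}=1+s/2$ and $\chi_1^{k-1}\le0$. Hence

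$$
\gamma_2^k=\chi_2^{k-1}\ge1-\frac v{10},\qquad \gamma_2^k-\gamma_2^{k-1}=\frac{v+\sigma_{k-1}-\sigma_{k-2}}2-\frac s4\ge\frac{2v}5 .
$$

It follows that $\pi_2^k>1$. Also, $\pi_1^k=2\gamma_1^k-\gamma_1^{k-1}<0$. Therefore

$$
\chi_1^k=\tfrac34\pi_1^k-\tfrac14(\pi_2^k-1)<0,\qquad \chi_2^k-1=\tfrac34(\pi_2^k-1)-\tfrac14\pi_1^k>0 .
$$

This gives $x_{k+1}<-1$.

By symmetry, any index with $x<-1$ is followed by one with $x>1$. Since $x_0>1$, both inequalities occur infinitely often. The states do not converge. ∎
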